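\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{exe}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Generalized Ornstein-Uhlenbeck Type Processes:\\
One Lemma for Stationarity and the Markov Property in the Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Stein, Lopes and Medino replaced the exponential kernel of the
Ornstein-Uhlenbeck process by a differentiable memory kernel. For Brownian noise
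and an independent centered Gaussian initial value, they found the kernels that
make the process stationary and those that make it Markovian. We derive both
characterizations from one lemma, proved by a single differentiation. The argument
needs neither Cauchy's functional equation nor any theory of Volterra equations.
It also covers kernels with zeros and the initial value zero, which the original
proof of the Markov theorem does not reach. For L\'evy noise with finite L\'evy
measure and a deterministic initial value, we add a short derivation, along
classical lines, of their formula for the generating triplet.

\medskip
\noindent\textbf{Keywords:} Generalized Ornstein-Uhlenbeck Type Process; Memory
Kernel; Stationarity; Markov Property; Generating Triplet.
\end{abstract}

\section{Introduction}

This paper gives short proofs of the theorems of Stein, Lopes and Medino \cite{SLM}
on the following class of processes, which they proposed as a way to treat the
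generalized Langevin equation.

\begin{df}\label{def:gou} \emph{Generalized Ornstein-Uhlenbeck (GOU) Type Process}

Let $(\mu_t;\ t\ge0)$ be signed measures, and let $\rho:[0,\infty)\to\R$, the
\emph{memory kernel}, be a differentiable function such that
\begin{equation}\label{eq:kernel}
\rho(0)=1,\qquad \rho'(t)=-\int_{[0,t]}\rho(s)\,d\mu_t(s),\quad t\ge0 .
\end{equation}
The \emph{GOU type process} with noise $L$ and initial value $V_0$ is
\begin{equation}\label{eq:gou}
V(t)=V_0\,\rho(t)+I(t),\qquad I(t)=\int_0^t\rho(t-s)\,dL(s),\quad t\ge0 .
\end{equation}
\end{df}

Here $L$ will always be a L\'evy process. From \eqref{eq:kernel} we use only that
$\rho$ is differentiable, $\rho(0)=1$ and $\rho'(0)=-\mu_0(\{0\})$. No regularity
of $\rho'$ is assumed.

The main result of \cite{SLM}, as singled out in its concluding section, consists
of its Theorems 2.2 and 2.3. Let $L$ be a standard Brownian motion and let
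$V_0\sim\mathcal N(0,\sigma^2)$ be independent of it. The first theorem says that
$V$ is stationary exactly when $\rho(t)=e^{-\theta t}$ with $\theta>0$ and
$\sigma^2=1/(2\theta)$. The second assumes that $\rho$ has no zeros and that
$\mu_0(\{0\})\ge0$, and says that $V$ is Markovian exactly when
$\rho(t)=e^{-\theta t}$ with $\theta\ge0$.

The two proofs in \cite{SLM} are separate. The first solves a second-order
differential equation for a function of two variables. The second starts from the
covariance criterion for Gaussian Markov processes
\cite[Proposition 13.7]{Kallenberg}, divides by $\sigma^2$ and by $\rho(t)$,
differentiates a quotient of integrals, and ends with Cauchy's functional equation.

Results of this kind go back to Doob \cite{Doob}, who characterized the
Ornstein-Uhlenbeck process by assuming stationarity and the Markov property
together. The Markov property alone can be treated by Hida's canonical
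representations \cite{Hida}. One must then first prove that the noise can be
recovered from $V$, which is a uniqueness theorem for a Volterra equation of the
first kind. More recently, Friesen, Gerhold and Wiedermann \cite{FGW1} used moment
formulae and Cauchy's equation to show that, for affine Volterra equations under
non-degeneracy conditions, the time-homogeneous Markov property forces an
exponential kernel. Their hypothesis involves all initial values at once and is
stronger than the one considered here. In \cite{FGW2} they give sufficient
conditions for the ordinary Markov property to fail.

Our proof rests on the observation that stationarity and the Markov property lead
to the same relation. In both cases there is a function $a(\cdot)$ such that
\begin{equation}\label{eq:idea}
\E[I(t)I(t+h)]-a(t)\rho(t+h)
\end{equation}
does not depend on $t$, for small $t>0$. Differentiating in $t$ gives an identity
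which, \emph{read as an equation in $h$}, is $\rho'=\text{constant}\times\rho$.
The idea of differentiating the autocovariance in $t$ is already in \cite{SLM}.
What we add is the common reduction to \eqref{eq:idea} and this way of reading its
derivative, which we have not seen elsewhere.

The paper is organized in the following way. Section 2 treats Brownian noise:
Lemma \ref{lem:main} is the common step, Theorem \ref{thm:stat} concerns
stationarity, and Theorem \ref{thm:markov} concerns the Markov property. Section 3
recovers the results of \cite{SLM} on non-Gaussian noise; there the proof is
shorter than in \cite{SLM}, but the method is classical and we claim no new idea.
Section 4 contains two examples, and Section 5 gives the conclusions.

\section{GOU Type Processes Driven by Brownian Noise}

Throughout this section $L=B$ is a standard Brownian motion and
$V_0\sim\mathcal N(0,\sigma^2)$ is independent of $B$. The value $\sigma=0$ is
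allowed. Then $V$ is a centered Gaussian process. By the isometry of the Wiener
integral,
\[
K(s,t):=\E[I(s)I(t)]=\int_0^s\rho(u)\,\rho(u+t-s)\,du,\qquad 0\le s\le t,
\]
and the autocovariance function of $V$ is
\begin{equation}\label{eq:acf}
\gamma_V(t,t+h)=K(t,t+h)+\sigma^2\rho(t)\rho(t+h),\qquad t,h\ge0 .
\end{equation}
Since $\rho$ is continuous and $\rho(0)=1$, we have, for $t>0$ and $h\ge 0$,
\begin{equation}\label{eq:K}
\frac{d}{dt}K(t,t+h)=\rho(t)\rho(t+h)
\qquad\text{and}\qquad
\lim_{s\downarrow0}\frac{K(s,t)}{s}=\rho(t).
\end{equation}
For the same reason we can fix $\delta>0$ such that $\rho>0$ on $[0,\delta]$.

\begin{lema}\label{lem:main}
Let $a(\cdot)$ be a differentiable function without zeros on $(0,\delta)$. Suppose
that, for each $h\ge0$, the function $t\mapsto K(t,t+h)-a(t)\rho(t+h)$ is constant
on $(0,\delta)$. Then $\rho(t)=e^{-\theta t}$ for all $t\ge0$, where
$\theta=\mu_0(\{0\})$.
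\end{lema}

\begin{proof}
Differentiating in $t$ and using \eqref{eq:K}, we get
\[
\rho'(t+h)=\frac{\rho(t)-a'(t)}{a(t)}\;\rho(t+h),\qquad 0<t<\delta,\quad h\ge0 .
\]
The choice $h=\delta-t$ shows that the fraction equals the constant
$-\theta:=\rho'(\delta)/\rho(\delta)$. Hence $\rho'=-\theta\rho$ on $(0,\infty)$.
So $\rho(t)=e^{-\theta t}$, and $\theta=-\rho'(0)=\mu_0(\{0\})$.
\end{proof}

The two theorems correspond to two choices of $a(\cdot)$. We begin with
stationarity.

\begin{thm}\label{thm:stat}
Let $V$ be driven by a standard Brownian motion independent of
$V_0\sim\mathcal N(0,\sigma^2)$. Then $V$ is stationary if, and only if, there is
$\theta>0$ such that $\rho(t)=e^{-\theta t}$ for all $t\ge0$ and
$\sigma^2=1/(2\theta)$.
\end{thm}

\begin{proof}
If $V$ is stationary, then $\sigma^2=\var(V(\delta))\ge K(\delta,\delta)>0$, and
\eqref{eq:acf} does not depend on $t$. So Lemma \ref{lem:main} applies with
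$a(t)=-\sigma^2\rho(t)$, and $\rho$ is exponential.

For $\rho(t)=e^{-\theta t}$ with $\theta\in\R$, formula \eqref{eq:acf} reads
\[
\gamma_V(t,t+h)=e^{-\theta h}
\left[\sigma^2+(1-2\theta\sigma^2)\int_0^te^{-2\theta u}\,du\right].
\]
The centered Gaussian process $V$ is stationary exactly when this does not depend
on $t$, that is, when $2\theta\sigma^2=1$.
\end{proof}

For the next theorem, let $\F_t$ be the $\sigma$-field generated by
$(V(s);\ 0\le s\le t)$. We call $V$ \emph{Markovian} if, for all $t,h\ge0$, the
conditional laws of $V(t+h)$ given $\F_t$ and given $V(t)$ agree. Time-homogeneity
is not assumed.

\begin{thm}\label{thm:markov}
Let $V$ be driven by a standard Brownian motion independent of
$V_0\sim\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. Then $V$ is Markovian if, and
only if, there is $\theta\in\R$ such that $\rho(t)=e^{-\theta t}$ for all $t\ge0$.
In that case $\theta=\mu_0(\{0\})$, so $\theta\ge0$ whenever $\mu_0(\{0\})\ge0$.
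\end{thm}

\begin{proof}
Let $V$ be Markovian, and fix $0<t<\delta$ and $h\ge0$. Regression between
centered jointly Gaussian variables is linear, so $\E[V(t+h)\mid\F_t]=c\,V(t)$ for
some number $c=c(t,h)$. For $s\le t$, the variable $I(s)=V(s)-\rho(s)V(0)$ is
$\F_t$-measurable and orthogonal to $V_0$. Multiplying by it and taking
expectations gives
\[
K(s,t+h)=c\,K(s,t),\qquad 0<s\le t .
\]
Divide by $s$ and let $s\downarrow0$. By \eqref{eq:K}, we find
$c=\rho(t+h)/\rho(t)$. Now take $s=t$:
\[
K(t,t+h)=a(t)\rho(t+h),\qquad\text{where}\quad
a(t)=\frac{1}{\rho(t)}\int_0^t\rho^2(u)\,du .
\]
This function $a(\cdot)$ is positive and differentiable on $(0,\delta)$, so Lemma
\ref{lem:main} applies.

Conversely, if $\rho(t)=e^{-\theta t}$, then
$V(t+h)=e^{-\theta h}V(t)+\int_t^{t+h}e^{-\theta(t+h-s)}\,dB(s)$. The last term is
independent of $\F_t$, so $V$ is Markovian.
\end{proof}

\begin{rmk}
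Theorem \ref{thm:stat} is \cite[Theorem 2.2]{SLM}, and Theorem \ref{thm:markov}
contains \cite[Theorem 2.3]{SLM}. Two restrictions in the original Markov argument
have disappeared. We test against $I(s)$ instead of $V_0$, so $\sigma$ never enters
and may be zero. We use the Markov property only at times $t<\delta$, so $\rho$
may have zeros.
\end{rmk}

\section{GOU Type Processes Driven by L\'evy Noise}

Let $L$ be a L\'evy process with generating triplet $(G,\beta,\tau)$. Thus, with
$D=[-1,1]$, we have $\E[e^{izL(t)}]=e^{t\psi(z)}$, where $\psi$ is the continuous
function
\begin{equation}\label{eq:LK}
\psi(z)=-\tfrac12Gz^2+i\beta z
+\int_\R\big[e^{izy}-1-izy\,\one_D(y)\big]\,\tau(dy).
\end{equation}
The only property of the stochastic integral that we need is the one often taken
as its definition: for continuous deterministic $f$, the integral $\int_0^tf\,dL$
is the limit in probability of its left Riemann sums as the mesh tends to zero
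(see \cite[Chapter II, Theorem 21]{Protter}).

The next theorem is \cite[Theorem 3.2]{SLM}, without the assumption that $\rho$
has no zeros. The passage from Riemann sums to characteristic functions is
classical; see Lukacs \cite{Lukacs} and, for exponential kernels, Sato
\cite[Section 17]{Sato}. Much more general triplet formulae are due to Rajput and
Rosi\'nski \cite{RR}. We use none of these results. Since $\tau$ is finite, we can
remove the truncation in \eqref{eq:LK} before changing variables and restore it
afterwards, and no integrability estimate is needed.

\begin{thm}\label{thm:triplet}
Let $V$ be driven by a L\'evy process with triplet $(G,\beta,\tau)$, where
$\tau(\R)<\infty$, and let $V_0=v_0$ be a constant. For every $t\ge0$, the law of
$V(t)$ is infinitely divisible, with triplet
\begin{align*}
A_t&=G\int_0^t\rho^2(t-s)\,ds,\\
\gamma_{t,v_0}&=v_0\rho(t)+\beta\int_0^t\rho(t-s)\,ds
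+\int_\R\tau(dy)\int_0^ty\rho(t-s)\big[\one_D(y\rho(t-s))-\one_D(y)\big]\,ds,\\
\nu_t(E)&=\int_\R\tau(dy)\int_0^t\one_{E\setminus\{0\}}(y\rho(t-s))\,ds,
\qquad E\in\mathcal B(\R).
\end{align*}
If the zeros of $\rho$ form a Lebesgue null set, then $E\setminus\{0\}$ may be
replaced by $E$.
\end{thm}

\begin{proof}
Let $s_k=kt/n$. The increments of $L$ are independent, so the Riemann sum
$\sum_{k=0}^{n-1}\rho(t-s_k)[L(s_{k+1})-L(s_k)]$ has characteristic function
$\exp\{\frac tn\sum_{k=0}^{n-1}\psi(z\rho(t-s_k))\}$. Letting $n\to\infty$,
\begin{equation}\label{eq:cf}
\E[e^{izI(t)}]=\exp\left\{\int_0^t\psi(z\rho(t-s))\,ds\right\}.
\end{equation}
With $b=\beta-\int_Dy\,\tau(dy)$, we have
$\psi(z)=-\frac12Gz^2+ibz+\int_\R(e^{izy}-1)\,\tau(dy)$. On $\R\setminus\{0\}$, the
measure $\nu_t$ is the image of $ds\,\tau(dy)$ under $(s,y)\mapsto y\rho(t-s)$,
$0\le s\le t$. It is finite and has no atom at $0$, so it is a L\'evy measure.
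Since $e^{izx}-1$ vanishes at $x=0$, formula \eqref{eq:cf} gives
\[
\E[e^{izV(t)}]=\exp\left\{-\tfrac12A_tz^2+imz+\int_\R(e^{izx}-1)\,\nu_t(dx)\right\},
\qquad m=v_0\rho(t)+b\int_0^t\rho(t-s)\,ds .
\]
So the law of $V(t)$ is the convolution of a Gaussian law and a compound Poisson
law, and is infinitely divisible. Writing the exponent in the form \eqref{eq:LK}
replaces $m$ by $m+\int_Dx\,\nu_t(dx)$, which equals $\gamma_{t,v_0}$ by the
definitions of $b$ and $\nu_t$. The last assertion holds because $\tau(\{0\})=0$.
\end{proof}

\begin{rmk}
The derivation of \eqref{eq:cf} does not use $\tau(\R)<\infty$. Take
$\psi(z)=-|z|^\alpha$ with $1<\alpha<2$, and let $V_0$ be symmetric
$\alpha$-stable with scale $\sigma_0$ and independent of $L$. Then
\[
\E[e^{izV(t)}]=\exp\left\{-|z|^\alpha\Big(\sigma_0^\alpha|\rho(t)|^\alpha
+\int_0^t|\rho(t-s)|^\alpha\,ds\Big)\right\}.
\]
So $V(t)$ is symmetric $\alpha$-stable, and it has mean zero since $\alpha>1$.
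This is \cite[Theorem 3.1]{SLM}.
\end{rmk}

\section{Examples}

Both examples come from \cite{SLM}. They show why it is useful to allow kernels
with zeros and the initial value $V_0=0$.

\begin{exe} \emph{Second-Order Kernels with Gaussian Noise}

Let $d\mu_t(s)=f(s)\,ds$ with $f$ continuous, so that $\rho''+f\rho=0$ and
$\mu_0(\{0\})=0$. In the setting of Section 2, Theorem \ref{thm:stat} shows that
$V$ is never stationary. Theorem \ref{thm:markov} shows that it is Markovian only
when $\rho\equiv1$, that is, when $f\equiv0$. In particular, the \emph{Cosine
process}, with $\rho(t)=\cos(\omega t)$ and $\omega>0$, is not Markovian for any
$\sigma\ge0$. Its kernel has zeros, so \cite[Theorem 2.3]{SLM} does not apply to
it.
\end{exe}

\begin{exe} \emph{Cosine Kernel with Unit Jumps}

Let $\rho(t)=\cos(\omega t)$ and $V_0=v_0$, and let $\tau$ be a point mass of size
$\lambda>0$ at $1$. As $|\rho|\le1$, the last term of $\gamma_{t,v_0}$ vanishes,
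and Theorem \ref{thm:triplet} gives
\[
A_t=G\Big(\frac t2+\frac{\sin(2\omega t)}{4\omega}\Big),\qquad
\gamma_{t,v_0}=v_0\cos(\omega t)+\frac{\beta\sin(\omega t)}{\omega},
\]
and $\nu_t(E)=\lambda\int_0^t\one_E(\cos(\omega u))\,du$. This confirms the
formulae of \cite[Example 4.2]{SLM} for all $t\ge0$, including times beyond the
first zero of $\rho$.
\end{exe}

\section{Conclusions}

For Brownian noise and an independent centered Gaussian initial value, the
stationarity and Markov theorems of \cite{SLM} are the two cases
\[
a(t)=-\sigma^2\rho(t)\qquad\text{and}\qquad
a(t)=\frac1{\rho(t)}\int_0^t\rho^2(u)\,du
\]
of Lemma \ref{lem:main}. Besides calculus, the proofs use only basic properties of
Wiener integrals and of Gaussian vectors, and the Markov theorem holds without any
assumption on the zeros of the kernel. For L\'evy noise with finite L\'evy measure
and a deterministic initial value, the generating triplet follows from Riemann sums
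and one change of variables.

\end{document}
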